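\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\MaxQP}{\textnormal{\textsc{MaxQP}}}
\newcommand{\MaxCut}{\textnormal{\textsc{MaxCut}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\bil}{\mathrm{bil}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large\bf Approximating Quadratic Programs by Flipping Spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \MaxQP{} one maximizes $x^TAx$ over $x\in\{-1,1\}^n$, where $A$ is symmetric and has zero diagonal. Semidefinite programming approximates this problem within $\Omega(1/\lg n)$, and within $\Omega(1/\lg\chi)$ if the graph of $A$ has chromatic number $\chi$. Hermelin, Kellerhals, Niedermeier, and Pugatch asked whether a purely combinatorial algorithm can reach the first of these guarantees.

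We show that both are reached, in expectation and in polynomial time, by Glauber dynamics, the local search that resamples one sign at a time. The only preparation is to replace each vertex by twins of geometrically varying weights. The dynamics need not mix, and may start anywhere. We prove the following.
\begin{compactitem}
\item With one explicit choice of twins and temperature, the dynamics is an $\Omega(1/\lg n)$-approximation. On weighted $d$-degenerate graphs it gives an $\Omega(1/\lg d)$-approximation after $d^{O(1)}n^2$ updates.
\item If the numbers of twins are adjusted between runs, the ratio becomes $\Omega(1/\lg\chi)$.
\item Without twins, the dynamics beats the factor $1/2$ for \MaxCut{} on regular graphs. On regular weighted graphs whose single edges are light, it turns a gain of $\eps$ into $\Omega(\eps^2\lg(1/\eps))$, which is tight for worst-case starting points.
\item Without twins or regularity, every cooling schedule fails: there are almost bipartite weighted graphs on which simulated annealing from a random start cuts only a $1/2+o(1)$ fraction of the weight in polynomial time.
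\end{compactitem}
\end{abstract}

\section{Introduction}

Let $A\neq0$ be a real symmetric $n\times n$ matrix with zero diagonal. The subject of this paper is \MaxQP{}~\cite{CW}, the problem of maximizing
\[
\val_x(A)=\sum_{i,j}a_{i,j}x_ix_j\qquad\text{over }x\in\{-1,1\}^n.
\]
We write $\opt(A)$ for the maximum, $\rho_i=\sum_j|a_{i,j}|$ for the \emph{weighted degree} of $i$, and $\|A\|=\sum_i\rho_i$. The nonzero entries of $A$ are the edges of a graph $G$. Three familiar problems take this form.

\begin{itemize}
\item \emph{Graph cuts:} If $-A$ is the weight matrix of a graph, then $x$ cuts a fraction $\frac12+\val_x(A)/(2\|A\|)$ of the weight. The excess over $\frac12$ is the \emph{gain} of the cut.
\item \emph{Cut norm:} The case of bipartite $G$ is the setting of Grothendieck's inequality, and it captures the cut norm of a matrix~\cite{AN}.
\item \emph{Spin glasses:} The maximizers are the ground states of the Ising model with couplings $a_{i,j}$.
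\end{itemize}

The last example comes with its own algorithm. \emph{Glauber dynamics} at inverse temperature $\beta$ repeatedly picks a uniformly random vertex $i$ and resets $x_i$ to a random sign of mean $\tanh(\beta\sum_ja_{i,j}x_j)$. Letting $\beta$ increase over time gives \emph{simulated annealing}~\cite{KGV}. We study what this heuristic guarantees in the worst case.

\subsection{Approximation algorithms}

The standard route to \MaxQP{} is the relaxation
\[
\sdp(A)=\max\Big\{\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\;:\;y_1,\dots,y_n\text{ are vectors of length at most }1\Big\},
\]
which satisfies $\opt(A)\le\sdp(A)\le\|A\|$.

\begin{theorem}[\cite{AMMN,AN,CW,NRT}]\label{thm:known}
Solving and rounding the relaxation gives, in polynomial time, a solution of value $\Omega(\sdp(A)/\lg\chi(G))$, and in particular of value $\Omega(\sdp(A)/\lg n)$.
\end{theorem}

Charikar and Wirth~\cite{CW} also showed how to find a cut of gain $\Omega(\eps/\lg(1/\eps))$ when the optimal gain is $\eps$. Khot and O'Donnell~\cite{KO} proved that doing asymptotically better is Unique Games hard. The relaxation can be solved quickly by multiplicative weights~\cite{AK,LP}, and it can be approached by local search over vectors of low dimension~\cite{MMMO}.

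Much less is known without the relaxation. Hermelin, Kellerhals, Niedermeier, and Pugatch~\cite{HKNP} used matchings and related packings to obtain the ratio $1/(2\Delta)$ for maximum degree $\Delta$, and $1/(2d)$ for $d$-degenerate graphs with unit weights. Their main open problem is to reach $\Omega(1/\lg n)$ by a purely combinatorial algorithm. For \MaxCut{}, the factor $1/2$ can be beaten with eigenvectors~\cite{Soto,Trevisan} or with random walks on $G$~\cite{KS}. Trevisan's eigenvector method~\cite{Trevisan} turns a gain of $\eps$ into $e^{-O(1/\eps)}$.

Guarantees for Glauber dynamics and similar chains usually assume a random instance~\cite{JS} or go through rapid mixing. Rapid mixing holds when the spectrum of $\beta A$ is narrow~\cite{EKZ}, and there is evidence that no efficient sampler covers a wider spectral range~\cite{Kunisky}. The work closest to ours is by Liu, Mohanty, Raghavendra, Rajaraman, and Wu~\cite{LMRRW}. They observed that even a slowly mixing chain soon becomes \emph{locally stationary}, and applied this to independent sets in triangle-free graphs and to planted models. They also asked whether Glauber dynamics can cut noticeably more than half of an almost bipartite graph.

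\subsection{Our results}

A \emph{blow-up} of $A$ replaces each vertex $i$ by a set $V_i$ of \emph{twins}, with positive weights $w_u$ summing to~$1$. Twins $u\in V_i$ and $v\in V_j$ are coupled by $w_uw_va_{i,j}$. This is again an instance of \MaxQP{}, and it has the same optimum.

A \emph{run of length $T$} picks $\tau\in\{0,\dots,T-1\}$ uniformly and performs $\tau$ Glauber updates on the blow-up. It then returns the solution $x$ in which each $i$ independently copies the sign of one of its twins, chosen with probability $w_u$. All guarantees are in expectation. As no solution exceeds $\opt(A)$, an expected ratio of $\alpha$ yields ratio $\alpha/2$ with probability at least $\alpha/2$, and this can be boosted by repetition.

\subsubsection{Matching the semidefinite guarantees}

Our main result is that a single run at a single temperature suffices.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$ and suppose that $\sdp(A)\ge\eps\|A\|$. There are a blow-up with $\eps^{-O(1)}n$ twins and an inverse temperature, both explicit functions of $\eps$ and the weighted degrees, such that a run of length $\eps^{-O(1)}n^2$ from any start returns $x$ with
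\[
\E\,\val_x(A)=\Omega\big(\sdp(A)/\lg(1/\eps)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
From any start, Glauber dynamics on an explicit blow-up gives, in expectation,
\begin{compactitem}
\item an $\Omega(1/\lg n)$-approximation for \MaxQP{} in $n^{O(1)}$ updates;
\item an $\Omega(1/\lg d)$-approximation for \MaxQP{} on $d$-degenerate graphs, $d\ge2$, in $d^{O(1)}n^2$ updates;
\item a cut of gain $\Omega(\eps/\lg(1/\eps))$ in $\eps^{-O(1)}n^2$ updates, if the optimal gain is at least $\eps$.
\end{compactitem}
\end{corollary}

The term ``purely combinatorial'' has no formal definition. The first item answers the question of Hermelin et al.\ in the following sense: the algorithm only flips signs according to weighted sums of neighboring signs. It computes no vectors, eigenvectors, or solutions of convex programs, and $\sdp(A)$ occurs only in the analysis. We do not claim a gain in speed. The polynomials have large degree, and the solvers cited above are faster.

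A simple rule for changing the numbers of twins recovers all of Theorem~\ref{thm:known}.

\begin{theorem}\label{thm:chi}
Let $\chi(G)\le k\le n$. Given $A$ and $k$, a sequence of $O(k^2\lg n)$ runs of polynomial length, on blow-ups whose numbers of twins are updated after each run, returns $x$ with $\E\,\val_x(A)=\Omega(\sdp(A)/\lg k)$.
\end{theorem}

No coloring is needed, and if $k$ is unknown one can try all its values. For $k=2$ this is a constant factor approximation of the cut norm, and a proof of Grothendieck's inequality by a Markov chain.

\subsubsection{The dynamics without twins}

The same analysis applies to the dynamics on $A$ itself, once the optimum is large relative to the maximum weighted degree.

\begin{theorem}\label{thm:plain}
There is a constant $c>0$ with the following property. Let $0<\eps\le1/2$, let $\rho_i\le\Delta$ for all $i$, and let $\opt(A)\ge\eps\Delta n$. From any start, a run of length $\eps^{-O(1)}n^2$ on $A$ itself with $\beta=4/(\eps\Delta)$ has expected value $\Omega(\eps^9)\Delta n$. If also $|a_{i,j}|\le c\eps^4\Delta$ for all $i,j$, then the expected value is $\Omega(\eps^2\lg(1/\eps))\Delta n$.
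\end{theorem}

Call a weighted graph \emph{regular} if all its weighted degrees are equal. Taking $\eps=1/2$, we see that on every regular graph with a cut of at least $3/4$ of the weight, the dynamics cuts a fraction $1/2+\Omega(1)$. Thus the question of Liu et al.\ has a positive answer for regular graphs.

For worst-case starts, the bound $\eps^2\lg(1/\eps)$ cannot be improved at any temperature (Theorem~\ref{thm:tight} in Appendix~\ref{sec:tight}). For irregular weighted graphs the answer to the question is negative, even from a random start and with an arbitrary cooling schedule (Theorem~\ref{thm:fail} in Appendix~\ref{sec:fail}). So the twins in Theorem~\ref{thm:main} cannot be omitted.

\subsubsection{The method}

Suppose that vertex $i$ feels a field $h_i$ from its neighbors, and that its twins respond with average sign $\mu_i(h_i)$. We show that, up to small errors, every locally stationary distribution satisfies
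\[
\E\,\val_x(A)=\sum_i\E[h_i\mu_i(h_i)]
\qquad\text{and}\qquad
\sdp(A)\le\sum_i\E\big[1/\mu_i'(h_i)\big].
\]
For a single spin, $1/\mu_i'$ grows exponentially with the field, so the second bound is weak. Twins on $L$ geometric scales have a logarithmic response. Then $1/\mu_i'(h)$ is of order $L|h|$ while $h\mu_i(h)$ is of order $|h|$, and the two sums differ by a factor $O(L)$.

Several ingredients come from earlier work. The entropy argument for local stationarity is from~\cite{LMRRW}, and has a continuous predecessor in~\cite{BCESZ}. The first relation is an approximate form of Callen's identity~\cite{Callen}. The second is proved by integrating a square by parts, as in the Fisher information identity and in Mermin's work on equilibrium systems~\cite{Mermin}. It is similar in spirit to the fact that Langevin dynamics finds approximate local optima~\cite{ZLC}. The treatment of truncation errors in Theorem~\ref{thm:chi} follows~\cite{AMMN,AN}.

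\section{Preliminaries}

We write $|\cdot|$ for Euclidean length and $A_i$ for the $i$th row of $A$. Sums over $i,j$ range over ordered pairs. Hidden constants are absolute unless stated otherwise.

Each of our blow-ups is specified by a \emph{profile} $\omega_1,\dots,\omega_K>0$ with sum $1$, and by positive integer \emph{multiplicities} $r_1,\dots,r_n$. For every $\ell\le K$, the set $V_i$ contains $r_i$ twins of weight $\omega_\ell/r_i$. Put $\omega=\max_\ell\omega_\ell$ and $R=\sum_ir_i$, so that there are $N=KR$ twins. The instance $A$ itself is the case $K=r_1=\dots=r_n=1$.

For a configuration $\sigma\in\{-1,1\}^N$ define
\[
m_i=\sum_{u\in V_i}w_u\sigma_u,\qquad h_i=\sum_ja_{i,j}m_j,\qquad z_i=h_i/r_i,\qquad t_u=\tanh(\beta w_uh_i)\quad(u\in V_i).
\]
Since $a_{i,i}=0$, none of $h_i$, $z_i$, $t_u$ depends on the spins in $V_i$. Given $\sigma$, the returned solution has expected value $m^TAm=\sum_ih_im_i$. An update of $u$ resets $\sigma_u$ to a sign of mean $t_u$. This is its conditional distribution under $\pi(\sigma)\propto\exp(\beta\,m^TAm/2)$.

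The \emph{response function} is $\mu(z)=\sum_\ell\omega_\ell\tanh(\beta\omega_\ell z)$. By direct substitution,
\begin{equation}\label{eq:response}
\sum_{u\in V_i}w_ut_u=\mu(z_i),\qquad
\beta r_i\sum_{u\in V_i}w_u^2(1-t_u^2)=\mu'(z_i),\qquad 0<\mu'\le\beta\omega .
\end{equation}

Let $\nu$ be any distribution on configurations, and let $s_u$ be the conditional mean of $\sigma_u$ under $\nu$ given all other spins. We call $\nu$ \emph{$\eta$-stationary} if $\sum_u\E_\nu(s_u-t_u)^2\le\eta$. In that case $\E|s_u-t_u|\le\sqrt\eta$ for every $u$.

\subsection{Useful observations}

We first recall why local stationarity does not require mixing.

\begin{lemma}[cf.~\cite{LMRRW}]\label{lem:stationary}
From any start, the final configuration of a run of length $T$ has an $\eta$-stationary distribution, where $\eta=2N(N+\beta\|A\|)/T$.
\end{lemma}

\begin{proof}
Let $P_u$ be the kernel that updates $u$, let $\nu_\tau$ be the distribution after $\tau$ updates, and let $D$ denote relative entropy. The chain rule gives $D(\nu\|\pi)-D(\nu P_u\|\pi)=D(\nu\|\nu P_u)$ for every $\nu$. By convexity,
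\[
D(\nu_\tau\|\pi)-D(\nu_{\tau+1}\|\pi)\ge\frac1N\sum_uD(\nu_\tau\|\nu_\tau P_u).
\]
Moreover $D(\nu_0\|\pi)\le\ln(1/\min\pi)\le N+\beta\|A\|$. Sum over $\tau<T$ and put $\nu=\frac1T\sum_{\tau<T}\nu_\tau$. Joint convexity of $D$ gives $\sum_uD(\nu\|\nu P_u)\le N(N+\beta\|A\|)/T$. Finally, Pinsker's inequality for the conditional distributions of $\sigma_u$ gives $D(\nu\|\nu P_u)\ge\frac12\E_\nu(s_u-t_u)^2$.
\end{proof}

\begin{lemma}\label{lem:energy}
Under an $\eta$-stationary distribution,
\[
\E\,\val_x(A)\ge\sum_ir_i\,\E[z_i\mu(z_i)]-\sqrt\eta\,\|A\|.
\]
\end{lemma}

\begin{proof}
For $u\in V_i$, the field $h_i$ does not depend on $\sigma_u$, and $|h_i|\le\rho_i$. Hence $\E[h_i\sigma_u]=\E[h_is_u]\ge\E[h_it_u]-\rho_i\sqrt\eta$. Multiply by $w_u$, sum over all twins, and use~\eqref{eq:response}.
\end{proof}

We also need some standard comparisons. Let $\bil(A)$ be the maximum of $\sum_{i,j}a_{i,j}\ip{y_i}{y'_j}$ over two families of vectors of length at most $1$.

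\begin{lemma}\label{lem:bil}
We have $\sum_i|A_i|\le\bil(A)\le\chi(G)\,\sdp(A)$. If $G$ is $d$-degenerate, then $\sdp(A)\ge\|A\|/(2d(d+1))$.
\end{lemma}

\begin{proof}
For the first inequality, let $y_i$ be the normalized row $A_i$ and let $y'_j$ be the $j$th standard basis vector.

Writing $y$ and $y'$ in terms of $(y\pm y')/2$ shows that $\bil(A)\le\sdp(A)+\sdp(-A)$. Assign the vertices of a regular simplex to the colors of $G$, so that adjacent vertices get unit vectors with inner product $-1/(\chi(G)-1)$. Tensoring a vector solution with these vectors shows that $\sdp(-A)\le(\chi(G)-1)\sdp(A)$. The second inequality follows.

In a $d$-degenerate graph, each edge can be assigned to an endpoint so that no vertex receives more than $d$ edges. Thus $\|A\|/2\le d\sum_i|A_i|$. Together with $\chi(G)\le d+1$, this proves the last claim.
\end{proof}

\section{A Stability Inequality}

This section proves the inequality behind all our approximation guarantees. It involves a smooth cutoff $\kappa\colon\mathbb R\to[0,1]$, which lets us discard vertices whose field is too strong.

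\begin{lemma}\label{lem:stability}
Put $g=\kappa/\mu'$ and $\Phi=\sum_{i,j}a_{i,j}^2/(r_ir_j)$. Suppose that $\Lambda,B\ge1$ satisfy
\[
\beta\omega\le B,\qquad |\kappa'|,\,|g|,\,|g'|\le\Lambda,\qquad |g''|\le\Lambda B .
\]
Then for every $\eta$-stationary distribution with $\eta\le1$, and all vectors $y_i$ of length at most $1$,
\[
\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\,\E[\kappa(z_i)\kappa(z_j)]
\le\sum_ir_i\,\E\frac{\kappa(z_i)^2}{\mu'(z_i)}
+O(\Lambda^2B)\big(\omega\Phi+\sqrt\eta\,(R+\|A\|)\big).
\]
\end{lemma}

\begin{proof}
For a function $F$ of the configuration, let $\partial_uF=\frac12(F|_{\sigma_u=1}-F|_{\sigma_u=-1})$. Conditioning on the other spins gives the exact identity
\begin{equation}\label{eq:parts}
\E[(\sigma_u-s_u)F]=\E[(1-s_u^2)\,\partial_uF].
\end{equation}
For $u\in V_i$ let $b_u=r_iw_ug(z_i)\,y_i$. This vector does not depend on $\sigma_u$, and $|b_u|\le r_iw_u\Lambda\le\omega\Lambda$. Define
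\[
Y=\sum_u(\sigma_u-t_u)b_u=\sum_jr_jg(z_j)\big(m_j-\mu(z_j)\big)y_j,
\qquad
\widetilde Y=\sum_u(\sigma_u-s_u)b_u .
\]
We show that $\beta\,\E\ip{\widetilde Y}{Y}$ is almost nonnegative, and then evaluate it.

\emph{Step 1: the lower bound.} We have $\sum_u|b_u|^2\le\omega\Lambda^2R$ pointwise. Using $\ip{\widetilde Y}{Y}\ge-\frac14|Y-\widetilde Y|^2$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:positive}
\beta\,\E\ip{\widetilde Y}{Y}\ge-\Lambda^2BR\eta/4 .
\end{equation}

\emph{Step 2: the derivative of $Y$.} For $|m|\le1$, let
\[
f(z,m)=\frac{\partial}{\partial z}\big[g(z)(m-\mu(z))\big]=g'(z)(m-\mu(z))-\kappa(z).
\]
Our assumptions and~\eqref{eq:response} give $|f|\le3\Lambda$ and $|\partial f/\partial z|\le4\Lambda B$. Changing $\sigma_u$ from $-1$ to $1$, where $u\in V_i$, increases $m_i$ by $2w_u$ and each $z_j$ by $2a_{i,j}w_u/r_j$. It leaves $z_i$, and $m_j$ for $j\ne i$, unchanged. By the mean value theorem,
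\begin{equation}\label{eq:derivative}
\partial_uY=w_u\Big(r_ig(z_i)y_i+\sum_ja_{i,j}f_{u,j}\,y_j\Big),
\end{equation}
where $|f_{u,j}|\le3\Lambda$ and $|f_{u,j}-f(z_j,m_j)|\le8\Lambda B\omega|a_{i,j}|/(r_ir_j)$. In particular, $|\partial_uY|\le\Lambda w_u(r_i+3\rho_i)$.

\emph{Step 3: integration by parts.} By~\eqref{eq:parts},
\[
\beta\,\E\ip{\widetilde Y}{Y}=\beta\sum_u\E\big[(1-s_u^2)\ip{b_u}{\partial_uY}\big].
\]
Since $\E|s_u^2-t_u^2|\le2\sqrt\eta$, replacing $s_u$ by $t_u$ changes the right-hand side by at most $2\Lambda^2B\sqrt\eta\,(R+3\|A\|)$. Make this replacement and substitute~\eqref{eq:derivative}. The resulting coefficients $\beta r_iw_u^2(1-t_u^2)g(z_i)$ are nonnegative, and by~\eqref{eq:response} their sum over $u\in V_i$ is $\kappa(z_i)\le1$. Replacing $f_{u,j}$ by $f(z_j,m_j)$ therefore costs at most $8\Lambda B\omega\Phi$. Up to these two errors, $\beta\,\E\ip{\widetilde Y}{Y}$ equals
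\begin{equation}\label{eq:three}
\sum_ir_i|y_i|^2\,\E\frac{\kappa(z_i)^2}{\mu'(z_i)}
-\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\E[\kappa(z_i)\kappa(z_j)]
+\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\,\xi_{i,j},
\end{equation}
where $\xi_{i,j}=\E\big[\kappa(z_i)g'(z_j)(m_j-\mu(z_j))\big]$.

\emph{Step 4: the last sum is small.} Write $m_j-\mu(z_j)=\sum_{v\in V_j}w_v(\sigma_v-t_v)$. Replacing $t_v$ by $s_v$ changes $\xi_{i,j}$ by at most $\Lambda\sqrt\eta$. Now apply~\eqref{eq:parts} once more. The factor $g'(z_j)$ does not depend on $\sigma_v$, and $|\partial_v\kappa(z_i)|\le\Lambda|a_{i,j}|w_v/r_i$. As $w_v\le\omega/r_j$, we obtain
\[
|\xi_{i,j}|\le\Lambda\sqrt\eta+\Lambda^2\omega|a_{i,j}|/(r_ir_j).
\]
So the last sum in~\eqref{eq:three} is at most $\Lambda\sqrt\eta\,\|A\|+\Lambda^2\omega\Phi$. Comparing~\eqref{eq:three} with~\eqref{eq:positive} proves the lemma.
\end{proof}

\section{Twin-Based Algorithms}

We now prove Theorems~\ref{thm:main} and~\ref{thm:chi}. Isolated vertices are irrelevant to both, so we assume that there are none.

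Both algorithms use the same profile. Fix an even integer $L\ge2$ and let $\beta=L\,8^L$. For each $\ell=0,\dots,L-1$, the \emph{geometric profile} has $8^L/2^\ell$ entries equal to $2^\ell/\beta$. Each of these $L$ groups has total weight $1/L$, and so
\[
\mu(z)=\frac1L\sum_{\ell=0}^{L-1}\tanh(2^\ell z),\qquad K\le2\cdot8^L,\qquad\beta\omega\le2^L,\qquad\omega\le4^{-L}/L .
\]
For the analysis, fix a smooth function $\kappa_0\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$.

\begin{lemma}\label{lem:geometric}
There is a constant $C$ with the following property. Use the geometric profile with multiplicities $r_i\ge|A_i|$, and let $\eta\le8^{-L}L^{-2}(1+\|A\|/R)^{-2}$. Then for every $\eta$-stationary distribution, and all vectors $y_i$ of length at most $1$,
\[
\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\,\E[\kappa_0(z_i)\kappa_0(z_j)]\le CL\cdot\E\,\val_x(A)+O(L2^{-L/2}R).
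\]
\end{lemma}

\begin{proof}
Let $|z|\le2$ and $\zeta=|z|+2^{-L}$. Take the largest $\ell\in\{0,\dots,L-1\}$ with $2^\ell\zeta\le3$. Then $2^\ell\zeta\ge1/2$, and so
\[
\mu'(z)\ge2^\ell\sech^2(3)/L=\Omega(1/(L\zeta)).
\]
The second and third derivatives of $\tanh\theta$ are $O(e^{-2|\theta|})$. Summing over the scales gives $|\mu''(z)|=O(1/(L\zeta^2))$ and $|\mu'''(z)|=O(1/(L\zeta^3))$. It follows that
\[
1/\mu'=O(L\zeta),\qquad|(1/\mu')'|=O(L),\qquad|(1/\mu')''|=O(L/\zeta).
\]
Hence Lemma~\ref{lem:stability} applies with $\kappa=\kappa_0$, $\Lambda=O(L)$, and $B=2^L$. The assumption $r_i\ge|A_i|$ gives
\[
\Phi\le\frac12\sum_{i,j}a_{i,j}^2(r_i^{-2}+r_j^{-2})\le n\le R .
\]
With the bounds on $\omega$ and $\eta$, the error term of Lemma~\ref{lem:stability} is $O(L2^{-L/2}R)$.

It remains to bound the main term. If $|z|\ge2^{-L/2}$, then at least half of the scales have $|2^\ell z|\ge1$, so $|\mu(z)|\ge\frac12\tanh1\ge\frac13$. Thus $|z|\le3z\mu(z)+2^{-L/2}$ for every real $z$. Consequently, for a suitable $C$,
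\[
\kappa_0(z)^2/\mu'(z)\le CL\big(z\mu(z)+2^{-L/2}\big).
\]
Apply this to $z_i$, multiply by $r_i$, and sum over $i$. Lemma~\ref{lem:energy} finishes the proof, as $\sqrt\eta\,\|A\|\le2^{-L/2}R$.
\end{proof}

\subsection{General Graphs and Graphs of Bounded Degeneracy}

Here each vertex gets so many twins that the cutoff is never active.

\begin{quote}
\textsc{Algorithm TwinFlip}:
\begin{compactenum}
\item Scale $A$ so that $\|A\|=n$, and set $r_i=\lceil\rho_i\rceil$.
\item Form the blow-up with these multiplicities and the geometric profile.
\item Return the result of a run of length $T$ at $\beta=L\,8^L$.
\end{compactenum}
\end{quote}

Twins of the same vertex with equal weight are interchangeable, so the state can be stored as $L$ counters per vertex.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $n\le R\le2n$ and $N\le4\cdot8^Ln$. By Lemma~\ref{lem:stationary}, a length $T=O(L^32^{9L}n^2)$ gives the stationarity required by Lemma~\ref{lem:geometric}. Since $r_i\ge\rho_i$, we have $r_i\ge|A_i|$, and $|z_i|\le1$ in every configuration. Thus $\kappa_0(z_i)=1$ always. Taking the $y_i$ to be optimal for the relaxation, we get
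\[
\sdp(A)\le CL\cdot\E\,\val_x(A)+O(L2^{-L/2})\|A\| .
\]
For a suitable $L=O(\lg(1/\eps))$, the last term is at most $\eps\|A\|/2\le\sdp(A)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $d$-degenerate graphs, Lemma~\ref{lem:bil} allows $\eps=1/(2d(d+1))$. Every graph is $n$-degenerate, which gives the first item. For the third, a cut of gain $\eps$ shows that $\sdp(A)\ge2\eps\|A\|$.
\end{proof}

\subsection{Graphs of Bounded Chromatic Number}

With only $O(\lg k)$ scales, the multiplicity of a vertex has to be comparable to the field that it actually feels. This can be far below its weighted degree. We therefore let $r_i$ be a discounted sum of the fields seen so far. Put $\alpha=1/(48k^2)$ and $M=\lceil\alpha^{-1}\log_2(3n^2/\alpha)\rceil$.

\begin{quote}
\textsc{Algorithm AdaptiveTwinFlip}:
\begin{compactenum}
\item Scale $A$ so that $\|A\|=n^2$, and set $r_i=r_i^0=\lceil|A_i|\rceil$.
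\item Repeat the following $M$ times. Perform a run with the geometric profile and the current multiplicities. With $h_i$ the fields of its final configuration, set
\[
r_i\leftarrow\max\big\{r_i^0,\ \lceil(1-\alpha)r_i+|h_i|\rceil\big\}.
\]
\item Return the best of the $M$ solutions.
\end{compactenum}
\end{quote}

Call $i$ \emph{frozen} in a run if $|z_i|>1$ in its final configuration.

\begin{lemma}\label{lem:frozen}
In every execution, $R\le3\,\bil(A)/\alpha$ throughout, and each vertex is frozen in at most $3\alpha M$ runs.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bil}, $\bil(A)\ge\sum_i|A_i|\ge\|A\|/\sqrt n\ge n$, so $\sum_ir_i^0\le2\,\bil(A)$. Also $\sum_i|h_i|\le\bil(A)$, as one sees by pairing the signs of the $h_i$ with the numbers $m_j$. The new value of $r_i$ is at most $(1-\alpha)r_i+|h_i|+r_i^0$. Hence the new value of $R$ is at most $(1-\alpha)R+3\,\bil(A)$, and the first claim follows by induction.

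In particular, $1\le r_i\le3n^2/\alpha$ at all times. Each update multiplies $r_i$ by at least $1-\alpha$, and by at least $2(1-\alpha)$ if $i$ is frozen. If $i$ is frozen $F$ times, then $2^F(1-\alpha)^M\le3n^2/\alpha$. This gives $F\le2\alpha M+\log_2(3n^2/\alpha)\le3\alpha M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chi}]
We will take $L=O(\lg k)$. By Lemma~\ref{lem:frozen}, all blow-ups then have polynomial size. By Lemma~\ref{lem:stationary}, a polynomial length makes Lemma~\ref{lem:geometric} applicable to each run, conditionally on the earlier ones.

Let the $y_i$ be optimal for the relaxation, and let $\E$ now average over the execution and over a uniformly chosen run. Lemmas~\ref{lem:bil} and~\ref{lem:frozen} give $R\le144k^3\sdp(A)$. Writing $\kappa_i=\kappa_0(z_i)$, we obtain
\begin{equation}\label{eq:adaptive}
\sum_{i,j}a_{i,j}\ip{y_i}{y_j}\E[\kappa_i\kappa_j]\le CL\cdot\E\,\val_x(A)+O(L2^{-L/2}k^3)\,\sdp(A).
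\end{equation}

Put $\varphi_i=1-\kappa_i$, so that $\kappa_i\kappa_j=1-\varphi_i-\kappa_i\varphi_j$. View random variables as vectors with inner product $\E[XX']$. Then $\varphi_i$ has length at most $\sqrt{3\alpha}$ by Lemma~\ref{lem:frozen}, while $\kappa_i$ and $1$ have length at most~$1$. Apply the definition of $\bil(A)$ to the families $(y_i\otimes\varphi_i,\ y_j\otimes1)$ and $(y_i\otimes\kappa_i,\ y_j\otimes\varphi_j)$. This shows that the left-hand side of~\eqref{eq:adaptive} is at least
\[
\sdp(A)-2\sqrt{3\alpha}\,\bil(A)=\sdp(A)-\bil(A)/(2k)\ge\sdp(A)/2 .
\]
For a suitable $L=O(\lg k)$, the last term of~\eqref{eq:adaptive} is at most $\sdp(A)/4$. A random run thus has expected value at least $\sdp(A)/(4CL)$, and so does the best run.
\end{proof}

\section{Algorithms Without Twins}

For a single spin, Lemma~\ref{lem:stability} is useful only up to moderate fields. We discard the vertices with stronger fields, and charge the loss to the value that they contribute.

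\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Scale so that $\Delta=1$. Then $\beta=4/\eps\ge8$, $\mu(z)=\tanh(\beta z)$, $|z_i|\le1$, and $\Phi=\sum_{i,j}a_{i,j}^2$. Let $\eta=c'\eps^{18}$, where $c'$ is small enough in terms of $c$. By Lemma~\ref{lem:stationary}, a run of length $\eps^{-O(1)}n^2$ is $\eta$-stationary. By Lemma~\ref{lem:energy}, it suffices to prove both bounds for
\[
W=\sum_i\E[z_i\tanh(\beta z_i)].
\]

\emph{Case 1: $\Phi\le c\eps^4n$.} This case includes all instances with $|a_{i,j}|\le c\eps^4$. Put $\theta=\beta z$ and $\theta_0=\frac14\ln\beta\ge\frac12$, and use the cutoff $\kappa(z)=\kappa_0(\theta/\theta_0)$. On its support $e^{2|\theta|}\le\beta$. Hence $g(z)=\kappa(z)\cosh^2(\theta)/\beta$ satisfies the assumptions of Lemma~\ref{lem:stability} with $\Lambda=O(\beta)$ and $B=\beta$.

The ratio $\sinh^2\theta/(\theta\tanh\theta)=\sinh(2\theta)/(2\theta)$ increases with $|\theta|$, so on the support of $\kappa$ it is at most $\beta/(2\ln\beta)$. Also $\kappa(z)=1$ unless $|\theta|>\theta_0$. Therefore
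\[
\frac{\kappa(z)^2}{\mu'(z)}\le\frac1\beta+\frac{\theta\tanh\theta}{2\ln\beta},
\qquad
1-\kappa(z)=O\Big(\frac{\theta\tanh\theta}{\ln\beta}\Big).
\]
Apply Lemma~\ref{lem:stability} to an optimal solution $y\in\{-1,1\}^n$. Since all weighted degrees are at most~$1$, its left-hand side is at least $\opt(A)-2\sum_i\E[1-\kappa(z_i)]$. We conclude that
\[
\eps n\le n/\beta+O(\beta/\ln\beta)\,W+O(\beta^3)(\Phi+\sqrt\eta\,n).
\]
If $c$ and $c'$ are small, the first and last terms on the right sum to at most $\eps n/2$. Thus $W=\Omega(\eps^2\lg(1/\eps))\,n$.

\emph{Case 2: $\Phi>c\eps^4n$.} Conditioning on all spins but $j$ shows that $\E z_i^2\ge a_{i,j}^2\,\E(1-s_j^2)$. Average this over $j$ with the weights $|a_{i,j}|$, whose sum is at most $1$, and then sum over $i$:
\[
\sum_i\E z_i^2\ge\sum_{i,j}|a_{i,j}|^3-\sum_j\E s_j^2 .
\]
The left-hand side is at most $2W$. By Cauchy--Schwarz, $\sum_{i,j}|a_{i,j}|^3\ge\Phi^2/\|A\|\ge c^2\eps^8n$. Finally, $\sum_j\E s_j^2\le2\sum_j\E t_j^2+2\eta\le2\beta W+2\eta$. Together these give $W=\Omega(\eps^9)\,n$.
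\end{proof}

\section{Conclusion}

Once vertices are split into twins of different weights, Glauber dynamics attains the guarantees of Theorem~\ref{thm:known} up to constant factors. Three questions remain. Our analysis needs about $n$ updates per spin even on graphs of bounded degree, and it would be good to know whether polylogarithmically many suffice. We also do not know whether the adjustment of multiplicities in Theorem~\ref{thm:chi} can be avoided. Finally, our construction uses far more twins than one would use in an experiment. It is natural to test whether a few twins on a few scales already help in the search for spin glass ground states.

\appendix

\section{A Tight Example for Regular Graphs}\label{sec:tight}

We show that the second bound of Theorem~\ref{thm:plain} has the right order. In this section, constants hidden in exponents may depend on $\eps$.

\begin{theorem}\label{thm:tight}
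Let $1/\eps$ be a sufficiently large integer. There are arbitrarily large weighted \MaxCut{} instances, with all weighted degrees equal to $\Delta$ and all weights $o(\Delta)$, such that $\opt(A)\ge\eps\Delta n/6$ and the following holds. For every $\beta\ge0$ there is a start from which, with probability $1-e^{-\Omega(n)}$, Glauber dynamics on $A$ sees only values of at most $O(\eps^2\lg(1/\eps))\Delta n$ during $e^{\Omega(n)}$ updates.
\end{theorem}

\begin{proof}
Let $b=1/\eps$ and $\gamma=4\ln b$, so that $8\le\gamma\le b$. Let $p$ be large and even, and put $q=bp$. For $j=1,2$, take sets $P_j^+$ and $P_j^-$ of $p$ vertices each, and a set $Q_j$ of $q$ vertices. Let $U_j$ and $Z_j$ be the sum and the difference of the total spins of $P_j^+$ and $P_j^-$, and let $S_j$ be the total spin of $Q_j$. Define $A$ by
\[
\tfrac12\val_x(A)=\sum_{j=1}^2\Big(-U_jS_j-\frac b2U_j^2+\frac\gamma2Z_j^2\Big)-\frac\lambda2(S_1+S_2)^2+2(b-\gamma)p+\lambda q .
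\]
The constant terms cancel the diagonal. The vertices of $P_j^\pm$ have weighted degree $\Delta=3q-b+\gamma$. Choose $\lambda=(\Delta-2p)/(2q-1)$, so that the remaining vertices do too. All entries lie in $[-2b,0]$. Taking $U_1=-U_2=p$ and $S_1=-S_2=-q$ gives $\opt(A)\ge2pq\ge\eps\Delta n/6$.

Let $H=\gamma p/2$, and let $\mathcal T$ be the set of configurations with $|S_1|,|S_2|\le H$. On $\mathcal T$ we have $-U_jS_j-bU_j^2/2\le H^2/(2b)$, so the value is at most $O(\gamma p^2)=O(\eps^2\lg(1/\eps))\Delta n$. We show that $\mathcal T$ is hard to leave. Define
\[
\Xi(h)=\sum\exp\big(\beta(-hU_1-bU_1^2/2+\gamma Z_1^2/2)\big),
\]
where the sum is over the spins of $P_1^+\cup P_1^-$. We claim that
\begin{equation}\label{eq:partition}
\Xi(h)\le2(p+1)\,e^{H^2/(8q)}\,\Xi(0)\qquad\text{for }|h|\le H.
\end{equation}

Suppose first that $\beta\le1/(4p)$. Then $\beta(-hU_1-bU_1^2/2)\le H^2/(8q)$. By log-concavity of binomial coefficients, at least a $1/(p+1)$ fraction of the configurations with any given $Z_1$ have $|U_1|\le2$. For these, $e^{-\beta bU_1^2/2}\ge1/2$. This gives~\eqref{eq:partition}.

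Suppose next that $\beta>1/(4p)$. Let $\delta\le p$ be the Hamming distance to the nearer of the two configurations with $|Z_1|=2p$, both of which have $U_1=0$. Then $|hU_1|\le\gamma p\delta$ and $\gamma Z_1^2/2\le2\gamma p^2-2\gamma p\delta$. Hence
\[
\Xi(h)\le2e^{2\beta\gamma p^2}(1+e^{-\beta\gamma p})^{2p}\le e^{2p\eps}\,\Xi(0).
\]
Since $2p\eps\le\gamma^2p\eps/32=H^2/(8q)$, this proves~\eqref{eq:partition}.

The chain can leave $\mathcal T$ only from the subset $\partial\mathcal T$ where some $|S_j|>H-2$. Compare this subset with the configurations having $S_1=S_2=0$. Hoeffding's inequality and~\eqref{eq:partition} give
\[
\pi(\partial\mathcal T)/\pi(\mathcal T)\le n^{O(1)}\exp\Big(-\frac{(H-2)^2}{2q}+\frac{H^2}{4q}\Big)=e^{-\Omega(n)} .
\]
If the start is drawn from $\pi$ conditioned on $\mathcal T$, this ratio bounds the probability of being in $\partial\mathcal T$ at any given time. A union bound over time, followed by averaging over the start, completes the proof.
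\end{proof}

\section{A Hardness Result for Simulated Annealing}\label{sec:fail}

Chen, Mikulincer, Reichman, and Wein~\cite{CMRW} proved lower bounds for simulated annealing on the independent set problem. Here we prove one for \MaxCut{}.

\begin{theorem}\label{thm:fail}
For infinitely many $n$ there is an $n$-vertex graph with positive integer weights of size at most $n$, whose maximum cut contains a $1-O(n^{-1/14})$ fraction of the weight, with the following property. Run Glauber dynamics from a uniformly random start, with any non-decreasing sequence of inverse temperatures. With probability $1-o(1)$, every cut seen during the first $\exp(\Omega(n^{1/7}))$ updates has gain at most $O(n^{-1/14})$.
\end{theorem}

\begin{proof}
Let $s$ be large and even. Take a complete bipartite graph with unit weights and sides $P$ and $Q$ of sizes $s^8$ and $s^{14}$. Add a perfect matching inside $P$ with edges of weight $M_P=s^{13}$, and one inside $Q$ with edges of weight $M_Q=s^7$. The bipartite graph weighs $s^{22}$, and the matchings together weigh $s^{21}$.

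Let $S_P$ and $S_Q$ be the total spins of the two sides. We show that $|S_P|\le H_P$ and $|S_Q|\le H_Q$ throughout, where $H_P=s^5$ and
\[
H_Q=s^8\ \text{ while }\beta\le s^{-12},\qquad H_Q=s^{13}/2\ \text{ afterwards}.
\]
This suffices, since the cut has weight at most $(s^{22}-S_PS_Q)/2+s^{21}$.

When $i\in P$ is updated and its partner has spin $x'$, the new spin has mean $-\tanh(\beta(M_Px'+S_Q))=-a_Px'-b_P$. Here $a_P\ge0$ and $b_P$ are half the sum and half the difference of $\tanh(\beta(M_P\pm S_Q))$. An update in $P$ thus changes $S_P$ by $-(1+a_P)S_P/|P|-b_P$ in expectation. The same holds with the sides exchanged. As long as both bounds hold, we have $|S_Q|\le M_P/2$ and $|S_P|\le M_Q/2$, so
\[
|b_P|\le\beta H_Q\sech^2(\beta M_P/2),\qquad|b_Q|\le\beta H_P\sech^2(\beta M_Q/2).
\]
While $\beta\le s^{-12}$, this gives $|P||b_P|\le s^4$ and $|Q||b_Q|\le s^7$. Afterwards $\beta M_P\ge s$, so $|b_P|=O(se^{-s})$. Moreover $\theta\sech^2\theta\le1/2$ for all $\theta$, so $|Q||b_Q|\le|Q|H_P/M_Q=s^{12}$. In both phases, and for both sides $X\in\{P,Q\}$, we therefore have
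\[
|X||b_X|\le H_X/4\qquad\text{and}\qquad H_X^2/|X|\ge s^2 .
\]

Consider an excursion of $S_X$ above $H_X/2$, stopped if either bound fails or if $H_X$ changes. During it, an update in $X$ changes $S_X$ by at most $2$, and by at most $-H_X/(4|X|)$ in expectation. By Hoeffding's lemma, $\exp(\lambda S_X)$ is a supermartingale for $\lambda=H_X/(8|X|)$. So the excursion passes $H_X$ with probability at most $\exp(-\lambda(H_X/2-2))=e^{-\Omega(s^2)}$. Excursions below $-H_X/2$ are symmetric.

At the start, $|S_X|\le H_X/2$ for both sides with probability $1-e^{-\Omega(s^2)}$. When $H_Q$ increases, $|S_Q|$ is below half of the new bound. Each update begins at most one excursion, so a union bound covers $e^{\Omega(s^2)}$ updates. Since $n=\Theta(s^{14})$, the theorem follows.
\end{proof}

\end{document}
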